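\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{secexa}[secthm]{Example}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\cK}{{\cal K}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cL}{{\cal L}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\T}{^{\rm T}}
\def\red{\hfill $\lhd$}

\begin{document}
\title{Existence and Nonexistence of Invariant Subspaces for Time-Invariant Differential Riccati Equations in Contraction Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kawano and Ohtsuka expressed the meromorphic solutions to a differential Riccati equation (DRE) through invariant subspaces of the differential Hamiltonian matrix. The existence of a suitable subspace is a hypothesis of their theorem. In this paper, we determine when the subspace that gives the positive solution exists for all weights. We assume time-invariant analytic data, locally uniformly bounded forward trajectories, a positive semidefinite quadratic coefficient, stabilizability along trajectories, and an equilibrium whose Jacobian has nonzero spectral abscissa. Then, the subspace exists for every positive definite analytic weight if and only if that equilibrium is globally asymptotically stable. In this case, we construct the subspace without any simplicity assumption. Otherwise, every weight is an endpoint of a segment on which the subspace is absent almost everywhere. Moreover, given an exponentially convergent homoclinic or heteroclinic trajectory, and under controllability and nonresonance conditions, adding a small multiple of a polynomial matrix to the weight destroys all time-invariant meromorphic solutions.
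\end{abstract}
\begin{IEEEkeywords}
Differential Riccati equations, invariant subspaces, nonlinear eigenvectors, meromorphic functions, contraction analysis.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In this paper, we give an existence theory for the nonlinear eigenvalue method for differential Riccati equations (DREs). A DRE is a first-order partial differential equation for a matrix function of the state. Its positive definite solutions serve as metrics for feedback design in contraction analysis \cite{MS}.

Kawano and Ohtsuka \cite{KO} carried the eigenvector method for algebraic Riccati equations \cite{Potter} over to DREs. Their main theorem says that, if the differential Hamiltonian matrix has an $n$-dimensional invariant subspace over the field of meromorphic functions, and if the upper block of a basis is regular, then this subspace yields a solution. Every meromorphic solution arises in this way. They also obtain symmetry and positivity under further conditions, one of which is simplicity, that is, the existence of a basis of nonlinear eigenvectors. They leave open how to relax simplicity and how to find the eigenvectors. Van der Schaft \cite{vdS} gave a coordinate-free version of the correspondence, in which an invariant Lagrangian subbundle is likewise assumed.

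Existence results are available in neighboring settings. The theory of nonautonomous linear Hamiltonian systems gives Riccati solutions that depend continuously on the base point of a compact flow \cite{JONNF}. Continuity does not place them in the field used in \cite{KO}, and invariant splittings of hyperbolic systems often have only finite smoothness \cite{HPS,Has}. On the basin of an exponentially stable equilibrium, the linear equation for a contraction metric is solvable \cite{Giesl}, and Koopman eigenfunctions exist under nonresonance conditions \cite{KR}. Koopman eigenfunctions have also been related to contraction \cite{YM} and to Hamilton--Jacobi equations \cite{Vaidya}. To our knowledge, it has not been determined for which systems the method of \cite{KO} reaches the positive solution.

We answer this question for time-invariant data satisfying the boundedness and stabilizability conditions (A1) and (A2) below, provided that some equilibrium is not critical for Lyapunov's first method. First, we prove that the required subspace exists for every positive definite weight if and only if this equilibrium is globally asymptotically stable (Theorem~\ref{main:t}). Thus, for the positive solution, both hypotheses of the main theorem of \cite{KO} are replaced by one necessary and sufficient condition on the vector field. No hyperbolicity is required of the other invariant sets. Next, we construct the subspace on the basin of any exponentially stable equilibrium, whether or not the Hamiltonian matrix is simple. Finally, under nonresonance, we bound the number of time-invariant invariant subspaces. With controllability in addition, we show that an exponentially convergent connecting trajectory allows all nontrivial ones to be removed by a perturbation (Theorem~\ref{det:t}). Time-varying coefficients, which \cite{KO} permits, are not treated.

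{\bf Notations:} Analytic means real analytic, possibly with complex values. As in \cite{KO}, $\cK$ is the field of meromorphic functions of $(x,t)\in\bR^n\times\bR$, i.e., of quotients of analytic functions. The quotients of analytic functions of $x$ alone form a subfield $\cK_0$. A subspace of $\cK^{2n}$ is \emph{time-invariant} if it has a basis in $\cK_0^{2n}$. A square matrix is \emph{regular} if it is invertible over $\cK$. A continuous function $g$ on an open set is called meromorphic if, near each point, $bg$ is analytic for some nonzero analytic germ $b$.

For an analytic vector field $f$ on $\bR^n$, we write $\varphi_t$ for its flow and $\delta_f:=\partial/\partial t+\sum_if_i\,\partial/\partial x_i$. For a function that is only continuous, $\delta_f$ denotes the derivative along trajectories. An equilibrium is \emph{noncritical} if the largest real part of the eigenvalues of $\partial f/\partial x$ there is nonzero. Every hyperbolic equilibrium is noncritical.

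%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scope of the Eigenvalue Approach}\label{scope:s}
\subsection{Differential Riccati Equation}
Let $A(x)$, $R(x)=R\T(x)$, and $Q(x)=Q\T(x)$ be real $n\times n$ matrices that are analytic on $\bR^n$. The DRE is
\begin{equation}
\delta_f(X)+XA+A\T X-XRX=-Q.\label{ric}
\end{equation}
In contraction analysis, $A=\partial f/\partial x$ and $R=BB\T$, but we do not need this form. We fix $f,A,R$ and call $Q$ a \emph{weight} if $Q(x)>0$ for all $x$. Throughout Section~\ref{scope:s}, we assume the following.
\begin{itemize}
\item[(A1)] Every compact subset of $\bR^n$ lies in a compact forward invariant set.
\item[(A2)] $R\ge0$, and for all $x,\xi\in\bR^n$, some locally square integrable input $u$ makes the solution to
\begin{equation}
\dot z=A(\varphi_tx)z+R^{1/2}(\varphi_tx)u,\quad z(0)=\xi\label{var}
\end{equation}
tend to zero as $t\to\infty$.
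\end{itemize}

The first proposition belongs to standard linear-quadratic theory; see \cite{JONNF} for results of this kind. We prove it because (A2) is only a pointwise condition.

\begin{secprop}\label{pos:p}
For each weight $Q$, there is a continuous positive definite matrix $X_Q(x)$ satisfying (\ref{ric}) along all trajectories. Along each forward trajectory, it is the only bounded, real symmetric, positive semidefinite solution.

Let $F:=A-RX_Q$, and define $\Phi(t,x)$ by $\dot\Phi=F(\varphi_tx)\Phi$, $\Phi(0,x)=I$. For each compact forward invariant $K$, there are $C,\alpha>0$ such that
\begin{equation}
|\Phi(t,x)|\le Ce^{-\alpha t},\quad x\in K,\ t\ge0.\label{decay}
\end{equation}
\end{secprop}
\begin{IEEEproof}
Give (\ref{var}) the running cost $z\T Qz+|u|^2$. For $x\in K$ and $|\xi|=1$, some input achieves $|z(h)|<1/2$ at a time $h\ge1$. The same input and time work for nearby $(x,\xi)$, so finitely many of them suffice. Concatenating scaled copies gives, for every $(x,\xi)\in K\times\bR^n$, an input with infinite-horizon cost at most $C_1|\xi|^2$.

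Let $\xi\T X^h(x)\xi$ be the minimal cost on $[0,h]$. Then, $X^{h-t}(\varphi_tx)$ solves the Riccati equation along the trajectory, and $X^h$ is continuous in $x$ and nondecreasing in $h$. For some $c>0$, we have $cI\le X^h\le C_1I$ on $K$ for all $h\ge1$. Since $Q$ is uniformly positive on $K$, the optimal state satisfies $|z(t)|^2\le C_2|\xi|^2/h$ at some $t\le h$. Switching at that time to the input constructed above shows that $0\le X^{h'}-X^h\le(C_1C_2/h)I$ for $h'\ge h$. Hence, $X^h$ converges uniformly on $K$ to a solution $X_Q$ with $cI\le X_Q\le C_1I$. Along $\dot z=Fz$, the derivative of $z\T X_Qz$ is at most $-z\T Qz$, which gives (\ref{decay}).

Let $Y(t)$ be another bounded positive semidefinite solution along $\varphi_tx$. By completion of squares, $\xi\T Y(0)\xi$ is the minimal cost on $[0,h]$ with terminal penalty $z(h)\T Y(h)z(h)$. Thus, $Y(0)\ge X^h(x)$. The input $u=-R^{1/2}X_Qz$ gives $Y(0)\le X_Q(x)+\Phi(h,x)\T Y(h)\Phi(h,x)$. Letting $h\to\infty$ yields $Y(0)=X_Q(x)$.
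\end{IEEEproof}

For a real symmetric analytic matrix $P$, define
\begin{equation}
Y_P(x):=\int_0^\infty\Phi(t,x)\T P(\varphi_tx)\Phi(t,x)\,dt.\label{YP}
\end{equation}
We call $x\in\bR^n$ \emph{complex stable} if, for every $\varepsilon>0$, the solutions to the complexified equation $\dot y=f(y)$ that start in some complex neighborhood of $x$ stay within $\varepsilon$ of $\varphi_tx$ for all $t\ge0$. An exponentially stable equilibrium is complex stable. So is every point whose trajectory converges to a complex stable equilibrium.

\begin{secprop}\label{hol:p}
Let $Q$ be a weight, and let $K$ be compact and forward invariant.
\begin{enumerate}
\item For each $P$ as above, there are $\varepsilon>0$ and a bounded function of $(\tau,x)\in\{\tau\in\bC:|\tau|<\varepsilon\}\times K$, holomorphic in $\tau$, that equals $X_{Q+\tau P}(x)$ whenever $\tau$ is real and $Q+\tau P$ is a weight. Its derivative at $\tau=0$ is $Y_P(x)$.
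\item $X_Q$ is analytic near every complex stable point.
\end{enumerate}
\end{secprop}
\begin{IEEEproof}
Work along $\varphi_tx$ with $x\in K$. Add bounded continuous complex matrices $A_1(t),R_1(t),Q_1(t)$ to the coefficients. Then, $X=X_Q+Y$ solves the perturbed equation if
\[
Y(t)=\int_t^\infty\Phi(s-t,\varphi_tx)\T N(Y)(s)\,\Phi(s-t,\varphi_tx)\,ds,
\]
where $N(Y):=Q_1+XA_1+A_1\T X-XR_1X-YRY$. By (\ref{decay}), the right-hand side is a contraction of a small ball in the supremum norm if the perturbations are small enough, uniformly in $x\in K$. If the perturbations depend holomorphically on a parameter, so do the iterates starting from $Y=0$ and their uniform limit. For real perturbations with symmetric $R_1,Q_1$, the resulting $X$ is real, symmetric, bounded, and positive definite, so Proposition~\ref{pos:p} identifies it.

For 1), take $Q_1=\tau P(\varphi_tx)$ and $A_1=R_1=0$, and differentiate the integral equation. For 2), take $A_1=A(\varphi_ty)-A(\varphi_tx)$, and similarly for $R_1$ and $Q_1$, with $y$ in a small complex neighborhood of $x$.
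\end{IEEEproof}

\subsection{Differential Hamiltonian Matrix}
Following \cite{KO}, let
\[
\cH:=\begin{bmatrix}A&-R\\-Q&-A\T\end{bmatrix}.
\]
A subspace $W\subset\cK^{2n}$ is \emph{$\cH$ invariant} if $\cH w-\delta_f(w)\in W$ for all $w\in W$. A nonzero $w$ is a \emph{nonlinear eigenvector} with eigenvalue $\beta\in\cK$ if $\cH w-\delta_f(w)=\beta w$. By \cite[Th.~II.11]{KO}, the solutions to (\ref{ric}) in $\cK^{n\times n}$ are exactly the matrices $X=VU^{-1}$ for which $U$ is regular and
\begin{equation}
W={\rm Im}\begin{bmatrix}U\\V\end{bmatrix},\quad U,V\in\cK^{n\times n},\label{W}
\end{equation}
is $\cH$ invariant.

\begin{secrem}
Define $\Psi(t,x)$ by
\begin{equation}
\dot\Psi=\cH(\varphi_tx)\Psi,\quad\Psi(0,x)=I.\label{Psi}
\end{equation}
If $f$ is complete, the columns of $\Psi(t,\varphi_{-t}x)$ are nonlinear eigenvectors with eigenvalue $0$, and the first $n$ of them have a regular upper block. They merely solve (\ref{ric}) with $X(x,0)=0$. For such $f$, the existence question has content only if we ask for a positive solution, as we do here, or a time-invariant one, as in Section~\ref{det:s}.\red
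\end{secrem}

\begin{secdefn}
An $\cH$ invariant subspace (\ref{W}) is \emph{positive} if $U$ is regular and $VU^{-1}$ extends to a continuous, real symmetric, positive semidefinite matrix on $\bR^n\times\bR$ that is bounded along each forward trajectory.
\end{secdefn}

Every solution in $\cK^{n\times n}$ that is a uniformly bounded contraction metric comes from a positive subspace. Dependence on $t$ is allowed. To study such subspaces, we use three facts.
\begin{itemize}
\item[(F1)] Let $g$ be a continuous meromorphic matrix on $\bR^n$. Then, $bg$ is analytic for some real analytic $b\not\equiv0$ on $\bR^n$. If $g$ is analytic near $p$, one can take $b(p)\ne0$. Also, if $O_1,O_2$ are open and cover $\bR^n$, every analytic function on $O_1\cap O_2$ is a difference of analytic functions on $O_2$ and $O_1$. These statements follow from Cartan's Theorem~A, applied to the coherent sheaf of denominators, and from his Theorem~B \cite{Cartan}.
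\item[(F2)] The restriction of a continuous meromorphic function to an analytic submanifold is meromorphic, and its restriction to a regular analytic arc is analytic. Indeed, let $bg=a$ with $a,b$ analytic. If $b$ vanishes on $\{x_n=0\}$, so does $a$, and continuity allows us to cancel $x_n$. After finitely many cancellations, we can set $x_n=0$. Repeat this in adapted coordinates. In one variable, cancellation ends with $b(0)\ne0$. For rational functions, compare \cite{KN}.
\item[(F3)] The isolated zeros of a continuous real meromorphic function $g$ do not accumulate in its domain. Indeed, its graph is locally the closure of $\{(x,y):b(x)y=a(x),\ b(x)\ne0\}$. Closures of semianalytic sets are semianalytic, so the zero set is semianalytic. The connected components of a semianalytic set form a locally finite family \cite[Sec.~2]{BM}.
\end{itemize}

\begin{secprop}\label{iff:p}
For a weight $Q$, a positive subspace exists if and only if $X_Q$ is meromorphic. It is then unique, and $VU^{-1}=X_Q$.
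\end{secprop}
\begin{IEEEproof}
Let $W$ be positive, and let $b(x,t)$ be a common denominator of $X=VU^{-1}$. On a trajectory that starts where $b\ne0$, the zeros of $b$ are isolated. The Riccati equation holds between them, and hence everywhere by continuity. Proposition~\ref{pos:p} gives $X(x,t)=X_Q(x)$ on a dense set, and thus everywhere. Fixing $t_0$ with $b(\cdot,t_0)\not\equiv0$ shows that $X_Q$ is meromorphic. Conversely, a meromorphic $X_Q$ lies in $\cK_0^{n\times n}$ by (F1), and $U=I$, $V=X_Q$ define a positive subspace.
\end{IEEEproof}

\subsection{Main Theorem}
\begin{secthm}\label{main:t}
Suppose that (A1) and (A2) hold and that $f$ has a noncritical equilibrium $p$. Then, the following are equivalent.
\begin{enumerate}
\item For every weight $Q$, there is a positive $\cH$ invariant subspace of $\cK^{2n}$.
\item The equilibrium $p$ is globally asymptotically stable.
\item For every weight $Q$, there are analytic $n\times n$ matrices $U,V,\Lambda$ on $\bR^n$ such that
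\[
\cH\begin{bmatrix}U\\V\end{bmatrix}-\begin{bmatrix}\delta_f(U)\\\delta_f(V)\end{bmatrix}=\begin{bmatrix}U\\V\end{bmatrix}\Lambda,
\]
$U(x)$ is invertible at every $x$, and $VU^{-1}=X_Q$. Here, $\Lambda$ is upper triangular, and its diagonal consists of the $n$ eigenvalues of the constant matrix $\cH(p)$ with negative real parts.
\end{enumerate}
If these conditions fail, there is a weight $Q_1$ with the following property. For every weight $Q_0$, the set of $\tau\in[0,1]$ for which $(1-\tau)Q_0+\tau Q_1$ admits a positive subspace has Lebesgue measure zero. If $\partial f/\partial x$ has an eigenvalue with positive real part at some equilibrium, then $Q_1$ can be chosen to be polynomial.\red
\end{secthm}

Condition 2) involves neither $A$ nor $R$. When it fails, the positive solution $X_Q$ still exists and is continuous. For the weights described in the theorem, however, no choice of eigenvectors or invariant subspaces over $\cK$ produces it.

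The construction in 3) is given in Section~\ref{det:s}. Here, we prepare three propositions for the necessity of 2). The first one passes from (\ref{ric}) to its linearization. It rests on the following special case of the cross theorem of Jarnicki and Pflug \cite[Th.~1.4]{JP}.
\begin{itemize}
\item[(F4)] Let $\Delta\subset\bC$ and $G\subset\bC^n$ be bounded convex domains. Let $E$ be a nonempty, locally regular, relatively compact subset of $\Delta$, and let $\Gamma\subset G$ be a nonempty open subset of $\bR^n$. Let $S$ be relatively closed in the cross $(E\times G)\cup(\Delta\times\Gamma)$. Suppose that, for all $(\tau,x)\in E\times\Gamma$, the slices $S_\tau\subset G$ and $S^x\subset\Delta$ have empty interior, $\Gamma\setminus S_\tau$ is dense in $\Gamma$, and $E\not\subset S^x$. Consider a function on the cross minus $S$ whose slices over points of $E$ and $\Gamma$ extend meromorphically to $G$ and $\Delta$, respectively. Then, it extends meromorphically to the open set
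\[
\{(\tau,x)\in\Delta\times G:\omega_{E,\Delta}(\tau)+\omega_{\Gamma,G}(x)<1\}.
\]
\end{itemize}
Here, $\omega$ is the regularized relative extremal function, with values in $[0,1]$. We use the following standard properties \cite{Klimek}. A real set of positive measure is nonpolar, and it becomes locally regular when a polar subset is removed. For nonpolar $E$, we have $\omega_{E,\Delta}<1$. Open subsets of $\bR^n$ are locally pluriregular, so $\omega_{\Gamma,G}=0$ on $\Gamma$. Finally, removing a pluripolar set from $\Gamma$ does not change $\omega_{\Gamma,G}$.

\begin{secprop}\label{zero:p}
Let $Q_0,Q_1$ be weights, and let $Q_\tau:=(1-\tau)Q_0+\tau Q_1$. Either the set of $\tau\in[0,1]$ for which $X_{Q_\tau}$ is meromorphic has measure zero, or both $X_{Q_\tau}$ and $\partial X_{Q_\tau}/\partial\tau$ are meromorphic in $x$ for every $\tau\in[0,1]$.
\end{secprop}
\begin{IEEEproof}
Suppose that the first alternative fails. Fix $x_0\in\bR^n$ and an entry $g(\tau,x)$ of $X_{Q_\tau}(x)$, where $|x-x_0|\le1$. By Proposition~\ref{hol:p}~1), $g$ has a bounded extension that is holomorphic in $\tau$ on a convex neighborhood $\Delta$ of $[0,1]$. It is jointly continuous by Vitali's theorem.

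Let $G$ be a complex ball with center $x_0$ and rational radius $r\le1$, and let $l$ be a positive integer. Consider the triples $(\tau,a,b)$ such that $\tau\in[0,1]$, the functions $a,b$ are holomorphic and bounded by $l$ on $G$, and
\[
\max_{|y-x_0|\le r/2}|b(y)|\ge1,\quad b\,g(\tau,\cdot)=a\ \text{ on }G\cap\bR^n.
\]
By Montel's theorem, they form a compact metrizable space. The projections of these countably many spaces to $[0,1]$ cover all $\tau$ for which $X_{Q_\tau}$ is meromorphic. Hence, one projection has positive measure. A continuous surjection of compact metric spaces has a Borel section. By Lusin's theorem, we obtain a compact set $E'$ of positive measure and triples $(\tau,a_\tau,b_\tau)$ that depend continuously on $\tau\in E'$.

Remove a polar set from $E'$ to obtain a locally regular set $E$, and fix $\tau_1\in E$. Put $\Gamma:=\{x\in G\cap\bR^n:b_{\tau_1}(x)\ne0\}$. Let $S$ be the part of the cross on which $\tau\in E'$ and $b_\tau(x)=0$. This set is relatively closed. For $\tau\in E$, the slice $S_\tau$ is the zero set of $b_\tau\not\equiv0$. For $x\in\Gamma$, the slice $S^x$ is real and misses $\tau_1$. Thus, (F4) applies to the function equal to $a_\tau/b_\tau$ on $(E\times G)\setminus S$ and to $g$ on $(\Delta\times\Gamma)\setminus S$. Since $\Gamma$ differs from $G\cap\bR^n$ by a pluripolar set, the extension is meromorphic near $\Delta\times\{x_0\}$.

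Fix $\tau_0\in[0,1]$, and write the extension as $a/b$ near $(\tau_0,x_0)$. By density and continuity, $bg=a$ for all nearby $(\tau,x)$ with $x$ real. Cancelling powers of $\tau-\tau_0$ as in (F2), we may assume that $b(\tau_0,\cdot)\not\equiv0$. The identities $bg=a$ and $b^2\partial_\tau g=b\,\partial_\tau a-a\,\partial_\tau b$ at $\tau=\tau_0$ give the second alternative.
\end{IEEEproof}

In the next two propositions, $F$, $\Phi$, and $Y_P$ refer to the weight $Q=I$. Any real symmetric analytic $P$ is the difference of the weights $I+P+P^2$ and $I+P^2$. Apply Proposition~\ref{zero:p} at $\tau=0$ to the segments from $I$ to these two weights, and use the linearity of (\ref{YP}). This gives
\begin{equation}
\begin{split}
&X_Q\text{ is meromorphic for all weights }Q\\
&\qquad\Longrightarrow\ Y_P\text{ is meromorphic for all }P.
\end{split}\label{lin}
\end{equation}
The same implication holds with both $Q$ and $P$ restricted to polynomials. Note that $Y_P$ is continuous by (\ref{decay}).

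We need one more elementary fact.
\begin{itemize}
\item[(F5)] Let $x_i:\bR\to\bR^n$ be finitely many bounded, injective, pairwise disjoint trajectories. Let $m_i(t)$ be continuous, integrable, complex symmetric matrices. If $\sum_i\int{\rm tr}\,(m_i(t)P(x_i(t)))\,dt=0$ for all real symmetric polynomial matrices $P$, then all $m_i$ vanish. Indeed, the sum of the images of the measures $m_i\,dt$ is zero by the Stone--Weierstrass theorem. Evaluating it on $x_i([t_1,t_2])$ gives $\int_{t_1}^{t_2}m_i\,dt=0$.
\end{itemize}

\begin{secprop}\label{unst:p}
If $X_Q$ is meromorphic for all polynomial weights, then $\partial f/\partial x$ has no eigenvalue with positive real part at any equilibrium.
\end{secprop}
\begin{IEEEproof}
Suppose that $f(0)=0$ and that $D:=(\partial f/\partial x)(0)$ has an eigenvalue $\lambda$ with $a:={\rm Re}\,\lambda>0$. Take $a$ maximal. Let $v\ne0$ be the real part of an associated eigenvector. Choose $h>0$ such that $\rho:=e^{\lambda h}=e^{ah}$. Then, $e^{hD}v=\rho v$, and $\rho>1$ is the spectral radius of $e^{hD}$.

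First, we recall Poincar\'e's construction of an invariant arc; see \cite{CFL}. In a suitable norm, $\varphi_h$ has a Lipschitz constant $\kappa<\rho^2$ on a complex ball around $0$. Also, $\|\varphi_h(sv/\rho)-sv\|\le C|s|^2$. Consider the maps $\gamma(s)=sv+s^2\eta(s)$, where $\eta$ is holomorphic and bounded by $C/(1-\kappa/\rho^2)$ on a small disc. The operation $\gamma\mapsto\varphi_h(\gamma(\cdot/\rho))$ preserves this class and contracts the supremum distance between the $\eta$'s by the factor $\kappa/\rho^2$. Iterating from $\eta=0$ gives a real analytic arc with
\[
\gamma(0)=0,\quad\gamma'(0)=v,\quad\varphi_h(\gamma(s/\rho))=\gamma(s).
\]

Fix a small $s_0>0$, and put $x_\pm:=\gamma(\pm s_0)\ne0$. Then, $\varphi_{-kh}x_\pm=\gamma(\pm\rho^{-k}s_0)$ for integers $k\ge0$, and $|\varphi_{-t}x_\pm|=O(e^{-at})$ as $t\to\infty$. Thus, both trajectories are injective and lie in a compact forward invariant set $K$. They are also disjoint. Otherwise, $\gamma(-\rho^{-k}s_0)=\varphi_\theta(\gamma(\rho^{-k}s_0))$ for some real $\theta$ and all $k$. Letting $k\to\infty$ gives $e^{\theta D}v=-v$. Hence, $e^{\theta\lambda}=-1$, which is impossible for $a>0$.

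Next, let $L:=\max_K|F|$, so that $|\Phi(t,x_\pm)^{\pm1}|\le e^{L|t|}$. Choose an integer $N$ with $Na>3L$. For $P=|x|^{2N}P_0$, with $P_0$ a real symmetric polynomial matrix, the integrals
\[
\ell_\pm(P):=\int_{-\infty}^\infty\Phi(t,x_\pm)\T P(\varphi_tx_\pm)\Phi(t,x_\pm)\,dt
\]
converge absolutely. Suppose that ${\rm tr}\,(C_+\ell_+(P)+C_-\ell_-(P))=0$ for all $P_0$, with $C_\pm$ symmetric. Then, (F5) with $m_\pm=|\varphi_tx_\pm|^{2N}\Phi C_\pm\Phi\T$ gives $C_\pm=0$. Therefore, $(\ell_+,\ell_-)$ maps onto all pairs of symmetric matrices. Choose $P$ with $\ell_+(P)=0$ and $\ell_-(P)=I$.

From (\ref{YP}), as $t\to\infty$,
\begin{equation}
\begin{split}
&\Phi(-t,x_\pm)\T Y_P(\varphi_{-t}x_\pm)\Phi(-t,x_\pm)\\
&\qquad=\ell_\pm(P)+O(e^{-(2Na-2L)t}).
\end{split}\label{tail}
\end{equation}
The matrix $y(s):=Y_P(\gamma(s))$ is analytic at $0$ by (\ref{lin}) and (F2). Equation (\ref{tail}) with the plus sign gives $|y(\rho^{-k}s_0)|=O(e^{-(2Na-4L)kh})$. An analytic $y$ either vanishes identically or satisfies $|y(-s)|/|y(s)|\to1$ as $s\to0$. Hence, the same estimate holds at $-\rho^{-k}s_0$. Now, (\ref{tail}) with the minus sign gives $\ell_-(P)=O(e^{-(2Na-6L)kh})\to0$, a contradiction.
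\end{IEEEproof}

A basin boundary need not contain an equilibrium, so a second argument is required.

\begin{secprop}\label{basin:p}
If $X_Q$ is meromorphic for all weights, then the basin $\cB$ of any exponentially stable equilibrium $p$ is $\bR^n$.
\end{secprop}
\begin{IEEEproof}
By Proposition~\ref{hol:p}~2) and (F1), there is a real analytic $b$ on $\bR^n$ such that $b(p)\ne0$ and $bF$ is analytic. Choose a Euclidean norm $\|\cdot\|$ and $r>0$ such that, on $O:=\{\|x-p\|<2r\}$, we have $b\ne0$ and $\|x-p\|$ decreases at an exponential rate along trajectories. Each trajectory in $\cB\setminus\{p\}$ crosses $\Sigma:=\{\|x-p\|=r\}$ exactly once, and transversally. The crossing time $\theta(x)\in\bR$ and the crossing point $\pi(x):=\varphi_{\theta(x)}x$ are therefore analytic on $\cB\setminus\{p\}$. For a real polynomial $\chi$, define
\[
Z_\chi(x):=\chi(\pi(x))\,\Phi(\theta(x),x)\T\Phi(\theta(x),x)
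\]
on $\cB\setminus\{p\}$, and put $Z_\chi:=0$ outside $\cB$.

First, we show that $Z_\chi$ is continuous and meromorphic on $\bR^n\setminus\{p\}$. Let $\cL Y:=\delta_f(Y)+YF+F\T Y$. Since $Z_\chi(x)=\Phi(t,x)\T Z_\chi(\varphi_tx)\Phi(t,x)$, we have $\cL Z_\chi=0$ along trajectories. Moreover, $Z_\chi$ is analytic on $O\setminus\{p\}$. By (F1), we can write $Z_\chi/b=C_2-C_1$ there, where $C_1$ and $C_2$ are real symmetric and analytic on $\bR^n\setminus\{p\}$ and $O$, respectively. The matrices
\[
\cL(bC_i)=\delta_f(bC_i)+C_i(bF)+(bF)\T C_i,\quad i=1,2,
\]
are analytic and agree on $O\setminus\{p\}$. Together, they define an analytic matrix $-P$ on $\bR^n$.

Let $Y:=bC_2$ on $O$ and $Y:=bC_1+Z_\chi$ on $\bR^n\setminus\{p\}$. Then, $\cL Y=-P$ along every trajectory. A forward trajectory either converges to $p$ or stays in a compact subset of $\bR^n\setminus\cB$. In both cases, $Y$ is bounded on it. Integrating $d(\Phi\T Y\Phi)/dt=-\Phi\T P\Phi$ and using (\ref{decay}), we obtain $Y=Y_P$. Thus, $Z_\chi=Y_P-bC_1$, and the claim follows from (\ref{lin}).

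Next, suppose that $\cB\ne\bR^n$. Take $x_k\in\cB$ converging to a boundary point, and let $K$ be a compact forward invariant set containing all $x_k$. Since the limit is not in $\cB$, we have $\theta(x_k)\to\infty$. After passing to a subsequence, $\pi(x_k)\to y_0\in\Sigma$. For $0\le t\le\theta(x_k)$, the point $\varphi_{-t}\pi(x_k)$ lies in $K$. Hence, the whole backward trajectory of $y_0$ lies in $K$. Let $q$ be one of its limit points as time tends to $-\infty$. This trajectory stays outside $\{\|x-p\|<r\}$, and $\theta(\varphi_{-t}y_0)=t\to\infty$. Therefore, $q\notin\cB$. There are two cases.

Suppose that $f(q)\ne0$. Let $\Pi$ be the hyperplane through $q$ orthogonal to $f(q)$. The backward trajectory of $y_0$ crosses $\Pi$ transversally at points $q_k\to q$, and $q_k\ne q$ because $q_k\in\cB$. Take $\chi(y)=|y-y_0|^2$. Near $q_k$, the zeros of ${\rm tr}\,Z_\chi$ are the points with $x=\varphi_{-\theta(x)}y_0$. As $\theta$ is continuous, they form a short piece of trajectory through $q_k$. Thus, the $q_k$ are isolated zeros of the restriction of ${\rm tr}\,Z_\chi$ to $\Pi$, and they accumulate at $q$. This contradicts (F2) and (F3).

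Suppose that $f(q)=0$. Enlarge $K$ to contain a neighborhood of $q$, and fix $\alpha$ in (\ref{decay}). By Proposition~\ref{unst:p}, for each $\eta>0$ there are a Euclidean norm $\|\cdot\|_\eta$ and a ball of radius $r_\eta$ around $q$, disjoint from $\{\|x-p\|\le r\}$, in which $\|x-q\|_\eta$ grows at exponential rate at most $\eta$. For $x\in\cB$ in this ball,
\[
\theta(x)\ge\eta^{-1}\log(r_\eta/\|x-q\|_\eta).
\]
Take $\chi=1$. By (\ref{decay}), $Z_1(x)=O(|x-q|^{2\alpha/\eta})$ for every $\eta>0$. After multiplication by a local denominator, $Z_1$ is analytic and vanishes to infinite order at $q$. Hence, $Z_1=0$ near $q$. This contradicts $Z_1(\varphi_{-t}y_0)>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main:t}]
Clearly, 3) implies 1). If 1) holds, every $X_Q$ is meromorphic by Proposition~\ref{iff:p}. Since $p$ is noncritical, Proposition~\ref{unst:p} shows that it is exponentially stable. Proposition~\ref{basin:p} then gives 2).

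Suppose that 2) holds. A stable noncritical equilibrium is exponentially stable. By (\ref{decay}), $F(p)$ is Hurwitz for each weight, so $(A(p),R(p))$ is stabilizable. Since $X_Q(p)$ solves the algebraic Riccati equation at $p$, the spectrum of $\cH(p)$ is the union of those of $F(p)$ and $-F(p)\T$. It therefore avoids the imaginary axis. Theorem~\ref{det:t}~1) and 2), whose proofs are independent of this section, provide $U$, $V$, and $\Lambda$. Proposition~\ref{pos:p} gives $VU^{-1}=X_Q$.

Finally, if 1) fails, choose a weight $Q_1$ for which $X_{Q_1}$ is not meromorphic. By Proposition~\ref{unst:p}, it can be polynomial in the stated case. For every $Q_0$, the second alternative in Proposition~\ref{zero:p} fails at $\tau=1$, so the first one holds.
\end{IEEEproof}

The next two examples show that the exceptional null set can be nonempty and that noncriticality cannot be dropped.

\begin{secexa}
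Consider the overdamped pendulum $\dot x=\sin x+u$, with $A=\cos x$, $R=1$, and $Q=1+\tau\sin^2x$ for $0\le\tau\le2$. Let $k:=\sqrt2$, and define $\nu\in[0,1]$ by $\nu(\nu+1)=2-\tau$. The substitution $X=k+\cos x-\delta_f(g)/g$, with $g$ a function of $\zeta:=\cos^2(x/2)$, turns (\ref{ric}) into
\[
\zeta(1-\zeta)g''+(1+k-2\zeta)g'+\nu(\nu+1)g=0.
\]
The solution $g={}_2F_1(-\nu,\nu+1;1+k;\zeta)$ gives $X(\pi)=k-1>0$. By Propositions~\ref{pos:p} and \ref{hol:p}, it gives $X_Q$ on $(0,2\pi)$. For $\tau=0$ and $\tau=2$, we obtain the analytic solutions $1/(k-\cos x)$ and $k+\cos x$, respectively.

For $0<\tau<2$, Gauss's connection formula gives $g=g_1(1-\zeta)+(1-\zeta)^kg_2(1-\zeta)$, where $g_1,g_2$ are analytic at $0$ and
\[
g_1(0)=\frac{\Gamma(1+k)\Gamma(k)}{\Gamma(1+k+\nu)\Gamma(k-\nu)},\quad
g_2(0)=\frac{\Gamma(1+k)\Gamma(-k)}{\Gamma(-\nu)\Gamma(1+\nu)}.
\]
Both values are nonzero. As $x\downarrow0$, the solution $X_Q$ is therefore an analytic function plus $cx^{2\sqrt2}(1+o(1))$ with $c\ne0$. Thus, a positive subspace exists only at the two endpoints of this segment of weights.\red
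\end{secexa}

\begin{secexa}
The RL-circuit in \cite[Ex.~II.13]{KO} has $f=(d/(1+x_1^2),-d)\T$ with $d:=x_2-x_1$, together with $A=\partial f/\partial x$ and $R={\rm diag}\{0,1\}$. Its equilibria form the line $d=0$, and all of them are critical. From
\[
\dot d=-\bigl(1+(1+x_1^2)^{-1}\bigr)d,
\]
we get $|d(t)|\le e^{-t}|d(0)|$, and also $|\dot x_i|\le2|d|$. These estimates hold for all real solutions and for complex solutions near a real equilibrium. Hence, (A1) holds, every trajectory converges, and every point is complex stable. The pair $(A,R)$ is controllable at each equilibrium, and a constant feedback stabilizing the limit pair gives (A2). By Proposition~\ref{hol:p}~2), $X_Q$ is analytic for every weight, although no equilibrium is asymptotically stable.\red
\end{secexa}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Detailed Properties without Simplicity}\label{det:s}
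In this section, we construct invariant subspaces and study solutions of arbitrary sign. We no longer assume (A1), (A2), or $Q>0$. At an equilibrium $p$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\partial f/\partial x$. Let $\mu_1,\dots,\mu_{2n}$ be those of $\cH(p)$, listed with multiplicity and with nondecreasing real parts.

\begin{secdefn}
The matrix $\cH$ is \emph{nonresonant} at $p$ if $\mu_i-\mu_k\notin\bZ\lambda_1+\dots+\bZ\lambda_n$ whenever $i\ne k$.
\end{secdefn}

If $R(p)>0$, this holds for almost every value of $Q(p)$. Indeed, for each $\nu$ in this countable group, $\prod_{i\ne k}(\mu_i-\mu_k-\nu)$ is a polynomial in $Q(p)$. It is nonzero at $Q(p)=\sigma^2\bar Q$ for large $\sigma$ if $R(p)\bar Q$ has distinct positive eigenvalues, because the $\mu_i/\sigma$ tend to their positive and negative square roots.

\begin{secthm}\label{det:t}
The following statements hold.
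\begin{enumerate}
\item Let $p$ be an exponentially stable equilibrium with basin $\cB$. There are an analytic matrix $T$, invertible at every point of $\cB$, and an upper triangular polynomial matrix $\Lambda$ with diagonal $\mu_1,\dots,\mu_{2n}$ such that
\begin{equation}
\cH T-\delta_f(T)=T\Lambda\quad\text{on }\cB.\label{tri}
\end{equation}
Moreover, with $\Psi$ as in (\ref{Psi}),
\begin{equation}
T(x)=\lim_{t\to\infty}\Psi(t,x)^{-1}T^N(\varphi_tx)\Theta(t,x),\label{lim}
\end{equation}
where $\dot\Theta=\Lambda(\varphi_tx)\Theta$ and $\Theta(0,x)=I$. The polynomial matrices $T^N$ and $\Lambda$ are obtained from a triangular form of $\cH(p)$ by solving finitely many linear equations.
\item In 1), suppose that $R\ge0$ and $Q\ge0$ on $\cB$, that $(A(p),R(p))$ is stabilizable, and that $\cH(p)$ has no eigenvalue on the imaginary axis. Let $[U\T\ V\T]\T$ be the first $n$ columns of $T$. Then, $U$ is invertible at every point of $\cB$, and $VU^{-1}$ is an analytic, real symmetric, positive semidefinite solution to (\ref{ric}) on $\cB$. It is positive definite wherever $Q$ is.
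\item If $\cH$ is nonresonant at some equilibrium, it has at most $\binom{2n}{r}$ time-invariant invariant subspaces of dimension $r$. If this equilibrium is exponentially stable with basin $\bR^n$, then $\Lambda$ in 1) can be chosen constant and diagonal, and these subspaces are exactly the spans of $r$ columns of $T$.
\item Let $x(t)$ be a nonconstant trajectory converging exponentially to equilibria $p_\pm$ as $t\to\pm\infty$, where $p_+=p_-$ is allowed. Suppose that $\cH$ is nonresonant at $p_\pm$. Suppose also that $(A,R)$ is controllable along $x(t)$, i.e., no nonzero solution to $\dot v=-A\T(x(t))v$ satisfies $R(x(t))v(t)\equiv0$. Then, there is a polynomial matrix $P\ge0$ such that, for all sufficiently small real $\tau\ne0$, the Hamiltonian matrix for $Q+\tau P$ has no time-invariant invariant subspace other than $\{0\}$ and $\cK^{2n}$. In particular, its DRE has no solution in $\cK_0^{n\times n}$.\red
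\end{enumerate}
\end{secthm}

Items 1) and 2) address, on basins of attraction, the two problems left open in \cite{KO}. Their spectral hypotheses concern constant matrices at one point. For a multistable system satisfying (A1) and (A2), they give $X_Q$ on each basin even when no positive subspace exists globally. Item 4) excludes all time-invariant meromorphic solutions, including complex and nonsymmetric ones and those with poles.

\begin{secexa}
The triangular form in 1) cannot always be made diagonal. Let $f=-x$, $A=-1$, $R=1$, and $Q=3+x^4$. Every eigenvector in $\cK_0^2$ is a multiple of $[1\ X]\T$, where
\[
-xX'-2X-X^2+3+x^4=0.
\]
The term $X^2$ excludes a pole at $0$, so $X(0)\in\{1,-3\}$. If $X(0)=1$, the Taylor series is uniquely determined. If $X=-3+Y$ with $Y(0)=0$, then $xY'-4Y+Y^2=x^4$. The first three Taylor coefficients of $Y$ vanish, and the terms of degree four give $0=1$. Thus, $\cH$ has only one eigendirection over $\cK_0$, while 2) applies.\red
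\end{secexa}

\subsection{Proofs of 1) and 2)}
We combine a Poincar\'e--Dulac normalization \cite{Arnold} with a limit along the flow. Such limits are used to construct Koopman eigenfunctions in \cite{KR}.

\begin{IEEEproof}[Proof of 1)]
Let $p=0$. After a constant change of basis in $\bC^{2n}$, the matrix $\Lambda_0:=\cH(0)$ is upper triangular with diagonal $\mu_1,\dots,\mu_{2n}$. Insert $I+\sum_{d\ge1}T_d$ and $\Lambda_0+\sum_{d\ge1}\Lambda_d$ into (\ref{tri}), with $T_d,\Lambda_d$ homogeneous of degree $d$. The terms of degree $d$ give
\begin{equation}
\Lambda_0T_d-T_d\Lambda_0-\delta_0(T_d)-\Lambda_d=N_d.\label{hom}
\end{equation}
Here, $\delta_0$ is the derivative along the linear part of $f$, and $N_d$ is determined by the data and the terms of lower degree. The operator acting on $T_d$ preserves the strictly upper triangular matrices. On the quotient by them, its eigenvalues are
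\[
\mu_i-\mu_k-\sum_lm_l\lambda_l,\quad i\ge k,
\]
where the $m_l$ are nonnegative integers with sum $d$. All of these have positive real parts. Hence, (\ref{hom}) is solvable with $\Lambda_d$ strictly upper triangular. Stopping at degree $N$, we obtain polynomial matrices $T^N,\Lambda$ with
\[
D_N:=\cH T^N-\delta_f(T^N)-T^N\Lambda=O(|x|^{N+1}).
\]

Fix $0<a<\min_l|{\rm Re}\,\lambda_l|$, and put $L:=|\Lambda_0|$. On a complex neighborhood of any point of $\cB$, we have $|\varphi_tx|\le Ce^{-at}$. Gronwall's inequality gives $|\Psi^{-1}|,|\Theta|\le C'e^{Lt}$ there. Since $a$ and $L$ do not depend on $N$, we can choose $N$ with $(N+1)a>2L$. The time derivative of the expression in (\ref{lim}) is
\begin{equation}
-\Psi^{-1}D_N(\varphi_tx)\Theta=O(e^{(2L-(N+1)a)t}).\label{conv}
\end{equation}
Thus, the limit exists uniformly on that neighborhood and is analytic. It satisfies $T(0)=I$ and
\[
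T(\varphi_tx)\Theta(t,x)=\Psi(t,x)T(x).
\]
Differentiating at $t=0$ gives (\ref{tri}). Taking $t$ large shows that $T(x)$ is invertible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of 2)]
Since $\cH(p)$ is Hamiltonian, exactly $\mu_1,\dots,\mu_n$ have negative real parts. The solutions to $\dot w=\cH(\varphi_tx)w$ are $w=T(\varphi_tx)c$ with $\dot c=\Lambda(\varphi_tx)c$. If the last $n$ components of $c(0)$ vanish, then $c$ decays exponentially. Otherwise, its last nonzero component grows exponentially. Therefore, the span $W(x)\subset\bC^{2n}$ of the first $n$ columns of $T(x)$ consists exactly of the initial values of decaying solutions. In particular, $W(x)$ is closed under complex conjugation.

Write $w=(z,v)$. For two solutions, $z_1\T v_2-v_1\T z_2$ is constant, so it vanishes when both decay. For a real decaying solution, integrating $d(z\T v)/dt$ gives
\begin{equation}
z(0)\T v(0)=\int_0^\infty(z\T Qz+v\T Rv)\,dt.\label{energy}
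\end{equation}
If $z(0)=0$, then $Rv\equiv0$. Hence, $\dot z=Az$ and $z\equiv0$. For $x=p$, the span of the vectors $v(t)$ then lies in $\ker R(p)$ and is invariant under $A(p)\T$, whose eigenvalues on it have positive real parts. Stabilizability forces $v=0$. Thus, $U(p)$ is invertible. For general $x\in\cB$, the matrix $U(\varphi_tx)$ is invertible for large $t$, so $z\equiv0$ again forces $w\equiv0$. Thus, $U(x)$ is invertible.

It follows that $W(x)$ is the graph of $X=VU^{-1}$, which is real and symmetric. The sign assertions follow from (\ref{energy}). Since the flow preserves this graph, differentiating $v=Xz$ gives (\ref{ric}).
\end{IEEEproof}

\subsection{Proof of 3)}
\begin{IEEEproof}[Proof of 3)]
Let $p=0$. By nonresonance, the $\mu_i$ are distinct, so we can take $\Lambda_0$ diagonal. The operator in (\ref{hom}) is then invertible on off-diagonal matrices. Solve (\ref{hom}) in all degrees with $T_d$ off-diagonal and $\Lambda_d$ diagonal. This gives formal power series $\hat T$ and $\hat\Lambda={\rm diag}\{\beta_1,\dots,\beta_{2n}\}$ satisfying (\ref{tri}), with $\beta_i(0)=\mu_i$.

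Taylor expansion embeds $\cK_0$ in the quotient field $\hat\cK$ of $\bC[[x]]$. We claim that every invariant subspace $W\subset\hat\cK^{2n}$ is spanned by columns of $\hat T$. The space $\hat T^{-1}W$ is invariant under $w\mapsto\hat\Lambda w-\delta_f(w)$. Take its reduced echelon basis. Let $w$ be a basis vector with pivot $w_i=1$ and zeros at the other pivots. The vector $\hat\Lambda w-\delta_f(w)-\beta_iw$ belongs to $\hat T^{-1}W$ and vanishes at all pivots. It is therefore zero, i.e.,
\[
\delta_f(w_k)=(\beta_k-\beta_i)w_k\quad\text{for all }k.
\]
Suppose that $w_k\ne0$, and write $w_k=a/b$ with $a,b$ coprime in the unique factorization domain $\bC[[x]]$. From $b\,\delta_f(a)-a\,\delta_f(b)=(\beta_k-\beta_i)ab$, we obtain $\delta_f(a)=u_1a$ and $\delta_f(b)=u_2b$, where $u_1,u_2$ are power series with $u_1-u_2=\beta_k-\beta_i$. The lowest homogeneous parts of $a$ and $b$ are eigenvectors of $\delta_0$ with eigenvalues $u_1(0)$ and $u_2(0)$. Both eigenvalues are integer combinations of the $\lambda_l$. By nonresonance, $k=i$. This proves the claim.

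A subspace of $\cK_0^{2n}$ is determined by its span over $\hat\cK$, so the bound follows. If $p$ is exponentially stable, $\delta_0$ is invertible in every degree $d\ge1$. Then, (\ref{hom}) is solvable with $\Lambda_d=0$, and the proof of 1) gives $T$ with $\Lambda=\Lambda_0$. Its Taylor series can serve as $\hat T$. When $\cB=\bR^n$, its columns are eigenvectors in $\cK_0^{2n}$, which proves the last assertion.
\end{IEEEproof}

\subsection{Proof of 4)}
The idea is to compare the eigenvector bases coming from the two ends of the trajectory. Their relative position is changed by an integral of Melnikov type.

\begin{IEEEproof}[Proof of 4)]
Put $x_0:=x(0)$ and $\Psi(t):=\Psi(t,x_0)$. Let $|x(t)-p_\pm|=O(e^{-a|t|})$ as $t\to\pm\infty$, and let $L:=\max_\pm|\cH(p_\pm)|$. Choose an integer $N\ge1$ with $Na>2L$. Let $T^N_\pm$ and $\Lambda_\pm$ be the truncations at degree $N$ of the formal series at $p_\pm$ from the proof of 3), written in the original basis. Let $\Theta_\pm(t)$ be the diagonal transition matrices of $\Lambda_\pm(x(t))$. As in (\ref{conv}), the limits
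\[
M_\pm:=\lim_{t\to\pm\infty}\Psi(t)^{-1}T^N_\pm(x(t))\Theta_\pm(t)
\]
exist. They are invertible, because $\det\Psi=1$ and ${\rm tr}\,\Lambda_\pm(x(t))\to0$ exponentially.

First, we show that $\Omega:=M_-^{-1}M_+$ has a zero entry if there is a time-invariant invariant subspace $W$ of dimension $r$ with $0<r<2n$. By the proof of 3), $W$ is spanned over $\hat\cK$ by $r$ columns of the formal matrix $\hat T_+$ at $p_+$. Choose $r$ rows in which these columns are independent at $p_+$. The basis of $W$ that equals the identity in these rows has entries that are both meromorphic germs and formal power series. They are convergent, since divisibility of convergent series in $\bC[[x]]$ implies their divisibility in $\bC\{x\}$, by Krull's intersection theorem. Thus, $W$ defines an analytic subbundle near $p_+$. The corresponding $r$ columns of $T^N_+(x)$ lie within $O(|x-p_+|^{N+1})$ of its fiber $W(x)$. The same holds at $p_-$.

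Let $B$ be an analytic $2n\times r$ matrix on $\bR^n$ whose columns span $W$. By invariance, $[\Psi(t,x)B(x)\ \ B(\varphi_tx)]$ has rank at most $r$ for small $t$ and for $x$ near a point where $B$ has full rank. By the identity theorem, this holds on the whole domain of the flow, which is connected. Transport by the flow therefore extends the subbundle to a neighborhood of the trajectory, with $\Psi(t)W(x_0)=W(x(t))$. The extensions from the two ends agree because both equal ${\rm Im}\,B$ on a dense set.

Since $\Theta_\pm$ is diagonal, the distance from $W(x_0)$ of the $r$ selected columns of $\Psi^{-1}T^N_\pm\Theta_\pm$ is $O(e^{(2L-(N+1)a)|t|})$, which tends to zero. Hence, $W(x_0)$ is spanned by $r$ columns of $M_+$ and also by $r$ columns of $M_-$. Therefore, $\Omega$ has a zero entry.

Next, we make all entries nonzero. Replace $Q$ by $Q+\tau P$, where
\[
P=|x-p_+|^{2N}|x-p_-|^{2N}P_0
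\]
and $P_0$ is a real symmetric polynomial matrix. This changes neither nonresonance nor $T^N_\pm$ and $\Lambda_\pm$. The limits $M_\pm$ converge locally uniformly in $\tau\in\bC$, so $\Omega(\tau)$ is entire. Variation of constants gives
\[
\Omega'(0)=\int_{-\infty}^\infty M_-^{-1}\Psi(t)^{-1}\begin{bmatrix}0&0\\P(x(t))&0\end{bmatrix}\Psi(t)M_+\,dt.
\]
Let $z_k$ be the upper half of the $k$th column of $\Psi M_+$. Since $\Psi$ is symplectic, the $i$th row of $M_-^{-1}\Psi^{-1}$ has the form $[-\tilde v_i\T\ \tilde z_i\T]$, where $(\tilde z_i,\tilde v_i)$ is a nonzero solution to $\dot w=\cH(x(t))w$. Thus,
\[
\Omega_{ik}'(0)=\int_{-\infty}^\infty\tilde z_i(t)\T P(x(t))z_k(t)\,dt.
\]
By controllability, the upper half of a nonzero solution does not vanish identically. As $\tilde z_i$ and $z_k$ are analytic in $t$, we have $\tilde z_iz_k\T+z_k\tilde z_i\T\not\equiv0$. By (F5), each $\Omega'_{ik}(0)$ is a nonzero real-linear functional of $P_0$.

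The positive semidefinite polynomial matrices form a convex cone that spans all symmetric polynomial matrices. Such a cone is not covered by finitely many proper subspaces. Hence, some $P_0\ge0$ makes all $\Omega'_{ik}(0)$ nonzero. Each entry of $\Omega(\tau)$ is then a nonconstant entire function, so none vanishes for small $\tau\ne0$. The first part of the proof excludes every nontrivial time-invariant invariant subspace. In particular, it excludes the graph of any solution in $\cK_0^{n\times n}$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
In this paper, we studied when the invariant subspaces required by the nonlinear eigenvalue method exist. For time-invariant data satisfying (A1) and (A2) and having a noncritical equilibrium, the method yields the positive solution for every weight exactly when that equilibrium is globally asymptotically stable. On the basin of an exponentially stable equilibrium, a triangular form takes the place of simplicity and provides a convergent formula for the solution. Under nonresonance and controllability, an exponentially convergent connecting trajectory allows a perturbation that removes all time-invariant meromorphic solutions. It remains to find the criterion for systems with no noncritical equilibrium and for time-varying coefficients.

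\begin{thebibliography}{99}
\bibitem{MS} I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics and universal stabilizability,'' arXiv:1311.4625, 2013.
\bibitem{KO} Y.~Kawano and T.~Ohtsuka, ``Nonlinear eigenvalue approach to differential Riccati equations for contraction analysis,'' arXiv:1607.05780, 2016.
\bibitem{Potter} J.~E. Potter, ``Matrix quadratic solutions,'' \emph{SIAM J. Appl. Math.}, vol.~14, pp.~496--501, 1966.
\bibitem{vdS} A.~van~der Schaft, ``A geometric approach to differential Hamiltonian systems and differential Riccati equations,'' arXiv:1504.02289, 2015.
\bibitem{JONNF} R.~Johnson, R.~Obaya, S.~Novo, C.~N\'u\~nez, and R.~Fabbri, \emph{Nonautonomous Linear Hamiltonian Systems: Oscillation, Spectral Theory and Control}. Springer, 2016.
\bibitem{HPS} M.~W. Hirsch, C.~C. Pugh, and M.~Shub, \emph{Invariant Manifolds}. Springer, 1977.
\bibitem{Has} B.~Hasselblatt, ``Regularity of the Anosov splitting and of horospheric foliations,'' \emph{Ergodic Theory Dynam. Systems}, vol.~14, pp.~645--666, 1994.
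\bibitem{Giesl} P.~Giesl, ``Converse theorems on contraction metrics for an equilibrium,'' \emph{J. Math. Anal. Appl.}, vol.~424, pp.~1380--1403, 2015.
\bibitem{KR} M.~D. Kvalheim and S.~Revzen, ``Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits,'' \emph{Physica D}, vol.~425, 2021, arXiv:1911.11996.
\bibitem{YM} B.~Yi and I.~R. Manchester, ``On the equivalence of contraction and Koopman approaches for nonlinear stability and control,'' arXiv:2103.15033, 2021.
\bibitem{Vaidya} U.~Vaidya, ``When Koopman meets Hamilton and Jacobi,'' arXiv:2504.07346, 2025.
\bibitem{Cartan} H.~Cartan, ``Vari\'et\'es analytiques r\'eelles et vari\'et\'es analytiques complexes,'' \emph{Bull. Soc. Math. France}, vol.~85, pp.~77--99, 1957.
\bibitem{KN} J.~Koll\'ar and K.~Nowak, ``Continuous rational functions on real and $p$-adic varieties,'' \emph{Math. Z.}, vol.~279, pp.~85--97, 2015.
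\bibitem{BM} E.~Bierstone and P.~D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, pp.~5--42, 1988.
\bibitem{JP} M.~Jarnicki and P.~Pflug, ``An extension theorem for separately meromorphic functions with pluripolar singularities,'' \emph{Kyushu J. Math.}, vol.~57, 2003, arXiv:math/0209207.
\bibitem{Klimek} M.~Klimek, \emph{Pluripotential Theory}. Oxford Univ. Press, 1991.
\bibitem{CFL} X.~Cabr\'e, E.~Fontich, and R.~de~la Llave, ``The parameterization method for invariant manifolds III: Overview and applications,'' \emph{J. Differential Equations}, vol.~218, pp.~444--515, 2005.
\bibitem{Arnold} V.~I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd~ed. Springer, 1988.
\end{thebibliography}
\end{document}
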